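\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\lle}{\widehat{\mathcal L}}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bw}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\ba}{\bm a}
\newcommand{\bh}{\bm h}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\bal}{\bm\alpha}
\newcommand{\bpi}{\bm\pi}
\newcommand{\bxi}{\bm\xi}
\newcommand{\Z}{\mathbf Z}
\newcommand{\G}{\mathbf G}
\newcommand{\W}{\mathbf W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}

\title{When Is Early-Stopped Gradient Descent Minimax Optimal\\ for Gaussian Mixture Classification?}
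\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buna, Liu and Rebeschini showed that gradient descent (GD) on the logistic loss, stopped at an oracle time, is minimax-optimal for classifying a Gaussian mixture with flipped labels, provided the covariance spectrum has fast and continuous decay (FCD). We determine how far this optimality extends. It suffices that the \emph{squared} spectrum be FCD and that the effective rank be at most of the order of the sample size. The stopping time can moreover be chosen from the data. For spectra without gaps, the first condition is necessary for optimality across problem sizes, and the second is necessary under a mild growth condition when the flip probability is below a constant. For eigenvalues $\lambda_i\asymp i^{-2a}$, the threshold for optimality is $a=1/4$, whereas earlier work required $a>1/2$. The upper bound couples GD with a scalar recursion and controls the direction of the iterates without passing through the excess logistic risk. The lower bounds hold simultaneously at all iterations.
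\end{abstract}

\section{Introduction}
An overparameterised linear classifier trained by gradient descent (GD) on the logistic loss eventually fits every label, including the corrupted ones \cite{soudry}. Stopping early can be far more sample-efficient \cite{wu-benefits,blr}. We ask for which data distributions it is as efficient as any procedure can be.

We work with the Gaussian mixture model with label-flipping noise. A latent label $\widetilde Y$ is uniform on $\{\pm1\}$, and we observe
\begin{align}\label{eq:model}
\bm X=\widetilde Y\bmu+\bm\varepsilon,\quad \bm\varepsilon\sim\mathcal N(\bm0,\bS),\qquad
Y=\begin{cases}-\widetilde Y&\text{w.p. }p,\\ \phantom{-}\widetilde Y&\text{w.p. }1-p,\end{cases}
\end{align}
where $p<1/2$ and the latent label, the noise and the flip are independent. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\bS$ and let $N(\eta)=|\{i:\lambda_i\ge\eta\}|$. Buna, Liu and Rebeschini \cite[Theorem 3]{blr} proved that early-stopped GD attains the minimax excess zero-one risk if
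\begin{align}\label{eq:fcd}
\sum_{i:\lambda_i<\eta}\lambda_i\lesssim\eta N(\eta).\tag{FCD}
\end{align}
Their stopping time depends on the unknown norm $\|\bS^{-1}\bmu\|$.

Their result leaves open whether \eqref{eq:fcd} is a limitation of GD or of its analysis. For example, if $\lambda_i\asymp i^{-2/3}$ and $d\asymp n$, their upper bound is $n^{-1/3}$ and their lower bound is $n^{-2/5}$. We show that GD attains $n^{-2/5}$ in this example. We also show that for sufficiently slow decay no iterate of GD is optimal, and we locate the transition.

\subsection{Main Contributions}
\begin{itemize}[leftmargin=*]
\item (Sufficiency) We bound the excess zero-one risk of GD for an arbitrary covariance (Theorem~\ref{thm:upper}) and find the minimax risk for an arbitrary spectrum (Theorem~\ref{thm:minimax}). The two match if the squared eigenvalues satisfy \eqref{eq:fcd} and the effective rank is $O(n)$ (Theorem~\ref{thm:optimal}). They also match in their dependence on $p$ and on the signal-to-noise ratio (SNR), whenever the SNR is $O(1-2p)$.
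\item (Adaptivity) A validation rule that knows none of $\bmu,\bS,p$ attains the same bound up to an additive term of order $\log\log n/n$ (Theorem~\ref{thm:holdout}). The oracle bound of \cite{blr} already contains such a term. Data-dependent stopping was left open there.
\item (Necessity) We prove two lower bounds that hold along the whole GD path, including its interpolating phase (Theorem~\ref{thm:path}). The first shows that the squared condition is necessary (Theorem~\ref{thm:iff}). The second does the same for the effective rank condition, for small $p$. Together they give the worst-case rate of optimally stopped GD under power laws (Corollary~\ref{cor:power}); see Table~\ref{tab}.
\end{itemize}

\begin{table}[t]
\caption{Dimensions $d\ge2n$ for which early-stopped GD attains the minimax rate $n^{-2a/(2a+1)}$ when $\lambda_i\asymp i^{-2a}$. Optimality holds for every fixed $p<1/2$. Its failure in all remaining dimensions is proved for $p\le p_0$, a universal constant.}\label{tab}
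\centering
\begin{tabular}{lcccc}
\toprule
&$a>\frac12$&$a=\frac12$&$\frac14<a<\frac12$&$0<a<\frac14$\\
\midrule
\cite{blr}, oracle stopping&all $d$&not covered&not covered&not covered\\
This work, data-driven stopping&all $d$&iff $\log d\lesssim\sqrt n$&iff $d\lesssim n^{1/(1-4a^2)}$&none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
The closest work is \cite{blr}, whose model and minimax framework we adopt. It builds on the analysis of well-specified logistic regression in \cite{wu-benefits}; see \cite{paik,chen} for further finite-sample results on logistic GD.

For the square loss, the two effects behind our conditions are known. The variance depends on the squared eigenvalues, and the trace of the spectral tail acts as a ridge penalty. This was shown for ridge regression in \cite{tsigler}, for GD in \cite{wu-risk}, and for the ridge classifier in model \eqref{eq:model} in \cite{tcfb}. These analyses start from closed-form expressions, which the logistic loss lacks. Shamir \cite{shamir} uses a nearly orthogonal tail to reduce the max-margin problem to a low-dimensional one. Slowly decaying ellipsoids on which constrained least squares is suboptimal appear in \cite{prasadan}.

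Several of our tools have precedents. The scalar recursion is in the spirit of dynamical mean-field theory \cite{mignacco}. Leaving out a feature goes back to \cite{elkaroui}, and leave-one-out runs of GD to \cite{ma}. Our treatment of very late iterates adapts the primal-dual argument of Ji and Telgarsky \cite{ji}. The divergence estimate in the minimax lower bound is of the kind used for unbalanced mixtures in \cite{weinberger}.

\paragraph{Notation:} Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\bw\|_{\bS}^2=\bw^\top\bS\bw$. The positive constants $c,C$ may change between lines. They, and the constants hidden in $\lesssim,\gtrsim,\asymp$, depend only on the parameters named in the relevant theorem.

\section{Problem Setup}\label{sec:setup}
The Bayes classifier in \eqref{eq:model} is $\bx\mapsto\sign(\bx^\top\bw^*)$ with $\bw^*=\bS^{-1}\bmu$. Let $\R(h)$ denote the zero-one risk of a classifier $h$ minus the Bayes risk, and write $\R(\bw)$ when $h(\bx)=\sign(\bx^\top\bw)$. Set
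\[
q:=1-2p,\qquad s:=\|\bw^*\|_{\bS}.
\]
Throughout, the SNR satisfies $0<s\le S$ for a fixed $S\ge1$.

\paragraph{Training via GD:} Given $n$ independent samples, let $\ell(m)=\log(1+e^{-m})$ and
\[
\lle(\bw)=\frac1n\sum_{j=1}^n\ell(Y_j\bm X_j^\top\bw),\qquad \bw_0=\bm0,\qquad \bw_{t+1}=\bw_t-\gamma\nabla\lle(\bw_t).
\]
Let $\beta=\|\frac1n\sum_j\bm X_j\bm X_j^\top\|$. Unless stated otherwise, $\gamma$ is the integer power of two with $\frac12<\gamma\beta\le1$.

\paragraph{Early stopping:} Fix an integer $J\ge2$, for example $J=\lceil2\log_2n\rceil$. For each $l=0,\dots,J$, draw $J$ candidate times independently and uniformly from $\{0,\dots,2^l-1\}$. Using $n$ further samples $(\bm X_j',Y_j')$, let $\hat t$ be the candidate whose iterate maximises
\begin{align}\label{eq:score}
\frac{\frac1n\sum_jY_j'\bm X_j'^\top\bw}{\big(\frac1n\sum_j(\bm X_j'^\top\bw)^2\big)^{1/2}},
\end{align}
with $0/0=0$. Like the zero-one risk, this score is invariant under positive scaling of $\bw$. It is also smooth, which lets validation preserve fast rates.

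\section{Minimax Optimality Beyond FCD Spectra}
We first bound the risk of GD, then compute the minimax risk, and finally compare the two.

\subsection{Upper Bound for Early-Stopped GD}
Let $w_i^*$ be the coordinates of $\bw^*$ in the eigenbasis of $\bS$. For $\eta>0$, define
\[
r_1(\eta)=\sum_i\min\Big\{1,\frac{\lambda_i}\eta\Big\},\qquad
r_2(\eta)=\sum_i\min\Big\{1,\frac{\lambda_i^2}{\eta^2}\Big\},\qquad
b(\eta)=\sum_i\min\{\lambda_i,\eta\}(w_i^*)^2 .
\]
The effective rank $r_1$ agrees with that of \cite{blr} up to a factor of two. Note that $r_2\le r_1$ and $b(\eta)\le\eta\|\bw^*\|^2$.

\begin{thm}[Upper bound for an arbitrary covariance]\label{thm:upper}
There exist $c_0,C>0$ depending only on $S$ with the following property. Fix $\delta\in(0,1)$, a deterministic step size $\gamma$, a level $\eta>0$ with $r_1(\eta)\le n$, and an integer $t$ with $c_0/2\le\gamma\eta t\le c_0$. With probability at least $1-\delta$, if $\gamma\beta\le1$ then
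\begin{align}\label{eq:upper}
\frac1t\sum_{\tau<t}\R(\bw_\tau)\le C\,\frac qs\left(b(\eta)+\frac{r_2(\eta)+\log(2/\delta)}{nq^2}\right).
\end{align}
\end{thm}

\begin{thm}[Data-driven stopping]\label{thm:holdout}
There exists $C>0$ depending only on $S$ such that, for every $\delta\in(0,1)$ and every $\eta\ge2^{-J}\lambda_1$ with $r_1(\eta)\le n$, with probability at least $1-\delta-2^{-J}$,
\[
\R(\bw_{\hat t})\le C\,\frac qs\left(b(\eta)+\frac{r_2(\eta)+\log(J/\delta)}{nq^2}\right).
\]
\end{thm}

The proofs are in Appendix~\ref{app:upper}. The main difference from \cite[Theorem 1]{blr} is that $r_2$ replaces $r_1$ in the variance term. The risk can therefore vanish even if $r_1(\eta)\asymp n$. In addition, the constants in \cite{blr} are exponential in $\|\bw^*\|\,\|\bS+\bmu\bmu^\top\|^{1/2}$, whereas ours depend only on the bound on the SNR.

\subsubsection{New Proof Techniques}
\paragraph{Separating scale from direction:} Through the spectral tail, each training point increases its own margin by an amount of order up to $r_1(\eta)/n$. A comparison with the population logistic minimiser counts this as error. We instead compare GD with a reference that contains the effect. The reference has a fixed direction, close to that of $\bw^*$, and a length that follows a deterministic scalar recursion. The zero-one risk does not depend on this length.

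\paragraph{Closing a feedback loop:} The residuals of the reference depend on one projection of each sample, so they are independent of the other noise directions. This independence produces $r_2$. The errors in the leading and the trailing coordinates drive each other. Up to time $c_0/(\gamma\eta)$ the gain of this loop is less than one, so both errors stay small.

\subsection{Statistical Lower Bound}
For $B^2\lambda_1\ge2s^2$, let $\mathcal U(B,s)=\{\bmu:\|\bw^*\|\le B,\ \|\bw^*\|_{\bS}=s\}$. The lower bound of \cite{blr} is proved on the class with $s=1$ and $B^2\lambda_1=2$. Define
\[
\mathfrak M=\inf_{\widehat h}\sup_{\bmu\in\mathcal U(B,s)}\E\,\R(\widehat h),\qquad
\mathfrak G=\inf_{\tilde t}\sup_{\bmu\in\mathcal U(B,s)}\E\,\R(\bw_{\tilde t}).
\]
The infima are over all classifiers and all iteration indices computed from the $n$ samples. Both may be randomised and may use $\bS,B,s,p$. Thus $\mathfrak G\ge\mathfrak M$, and early-stopped GD is minimax-optimal when $\mathfrak G\lesssim\mathfrak M$. The critical level is
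\[
\eta^*:=\max_{1\le k\le d}\min\Big\{\lambda_k,\frac k{nq^2B^2}\Big\}=\sup\{\eta>0:N(\eta)\ge nq^2B^2\eta\}.
\]
Taking $k=N(2\eta^*)$, when this is positive, shows that
\begin{align}\label{eq:count}
N(2\eta^*)\le nq^2B^2\eta^*.
\end{align}

\begin{thm}[Minimax risk for an arbitrary spectrum]\label{thm:minimax}
If $s\le Sq$ and $\eta^*\le\lambda_2$, then $\mathfrak M\asymp q\min\{s,B^2\eta^*/s\}$, with constants depending only on $S$.
\end{thm}

The proof is in Appendix~\ref{app:minimax}. For $s=1$ and any fixed $p$, one may take $S=1/q$.

\subsection{Statistical Optimality for Square-FCD Spectra}
\begin{assumption}[Square-FCD spectrum]\label{ass}
For some $K\ge1$ and all $0<\eta\le\lambda_1$,
\begin{align}\label{eq:fcd2}
\sum_{i:\lambda_i<\eta}\lambda_i^2\le K\eta^2N(\eta).\tag{FCD$_2$}
\end{align}
\end{assumption}
This covers exponential decay, and $\lambda_i\asymp i^{-2a}$ for every $a>1/4$.

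\begin{thm}[Statistical optimality of early-stopped GD]\label{thm:optimal}
In the setting of Theorem~\ref{thm:minimax}, suppose that Assumption~\ref{ass} holds and that
\begin{align}\label{eq:rank}
r_1(\eta^*)\le Kn.
\end{align}
Then $\mathfrak G\asymp\mathfrak M$, with constants depending only on $S$ and $K$. If also $2^J\ge n\max\{1,B^2\lambda_1\}$ and $\log J\le Knq^2B^2\eta^*$, then the data-driven iterate satisfies $\sup_{\bmu\in\mathcal U(B,s)}\E\,\R(\bw_{\hat t})\lesssim\mathfrak M$.
\end{thm}

The proof, in Appendix~\ref{app:spectra}, uses \eqref{eq:fcd2} only at $\eta=2\eta^*$. Condition \eqref{eq:fcd} implies \eqref{eq:fcd2}. By \eqref{eq:count} it also gives $r_1(\eta^*)\lesssim nq^2B^2\eta^*$, which is much stronger than \eqref{eq:rank} when $B^2\eta^*\to0$. Condition \eqref{eq:rank} is automatic if $d\le Kn$. For $J\asymp\log n$, the requirement on $\log J$ corresponds to the assumption $\log\log n/n\lesssim\eta^*$ of \cite[Theorem 3]{blr}.

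When $B^2\lambda_1=2$, \eqref{eq:count} gives $\eta^*r_1(\eta^*)\le\tr\bS\le2\eta^*(n+r_1(\eta^*))$. In that case \eqref{eq:rank} says that $\tr\bS\lesssim n\eta^*$.

\section{Lower Bounds Along the GD Path}
We now show that both conditions reflect the behaviour of GD. For $d\ge2n$, measure the spectral tail by
\[
\nu_1=\frac1n\sum_i\min\{\lambda_i,\lambda_{2n}\},\qquad \nu_2^2=\frac1n\sum_i\min\{\lambda_i,\lambda_{2n}\}^2 .
\]
Since $\nu_1\ge2\lambda_{2n}$, we have $\nu_2\le\nu_1$.

\begin{thm}[Lower bounds for all iterates]\label{thm:path}
Let $s=1$, $d\ge2n$, and $\lambda_{i+1}\ge\lambda_i/K$ for all $i<d$. There exist a universal $p_0>0$, and $c,C>0$ depending only on $K$ and $p$, such that in each case below some $\bmu\in\mathcal U(B,1)$ satisfies the stated bound with probability at least $1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\eta\ge\nu_1$ and $1/n\le B^2\eta\le c$, then
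\[
\inf_{t\ge0}\R(\bw_t)\ge c\min\{B^2\eta,\ \nu_2^2/\eta^2\}.
\]
\item If $p\le p_0$, $B^2\lambda_1=2$ and $\chi:=\min\big\{1,\frac{\tr\bS}{n\lambda_1}\big\}\ge C\big(\frac{\eta^*}{\lambda_1}+\frac{\log^5n}n\big)$, then
\[
\inf_{t\ge0}\R(\bw_t)\ge c\chi .
\]
\end{enumerate}
\end{thm}

In (a), GD accumulates noise in the tail before it learns a signal at level $\eta$. In (b), it never learns the correct proportions between signals below level $\tr\bS/n$. The minimax risk in (b) is of order $\eta^*/\lambda_1$. Hence \eqref{eq:rank} is necessary for optimality on that class whenever the minimax rate vanishes and is at least $\log^5n/n$. The proof is in Appendix~\ref{app:path}.

Part (a) leads to a converse of Theorem~\ref{thm:optimal}.

\begin{thm}[Square-FCD is necessary and sufficient]\label{thm:iff}
Fix any $p<1/2$ and $s=1$. Let $(\lambda_i)_{i\ge1}$ be a positive nonincreasing sequence with $\lambda_i\to0$ and $\inf_i\lambda_{i+1}/\lambda_i>0$, and let $\bS$ have eigenvalues $\lambda_1,\dots,\lambda_d$. The following are equivalent.
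\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The ratio $\mathfrak G/\mathfrak M$ is bounded over all $(n,d,B)$ with $d\ge2n$, $B^2\lambda_1\ge2$, $\eta^*\le\lambda_2$ and $r_1(\eta^*)\le2n$.
\item The infinite sequence satisfies \eqref{eq:fcd2} for some $K$.
\end{enumerate}
\end{thm}

\begin{cor}[Rates under polynomial decay]\label{cor:power}
Let $\lambda_i\asymp i^{-2a}$ with $a>0$ and $a\ne1/4$. Let $s=1$, $B^2\lambda_1=2$, $d\ge2n$ and $p\le p_0$. For large $n$, uniformly in $d$,
\[
\mathfrak M\asymp n^{-\frac{2a}{2a+1}},\qquad
\mathfrak G\asymp\min\Big\{1,\ n^{-\frac{2a}{2a+1}}+\mathbf 1\{a<\tfrac14\}\Big(\frac{d^{1-4a}}n\Big)^{1/3}+\frac{\tr\bS}n\Big\}.
\]
The rate for $\mathfrak M$ and the upper bound on $\mathfrak G$ hold for every fixed $p<1/2$. The upper bound is attained by $\bw_{\hat t}$ with $J=\lceil2\log_2n\rceil$.
\end{cor}

Both results are proved in Appendix~\ref{app:spectra}.

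\section{Conclusion}
The optimality of early-stopped GD for Gaussian mixtures is governed by the decay of the squared eigenvalues and by the size of the effective rank relative to $n$. It does not require an oracle stopping time.

Some cases remain open. Theorem~\ref{thm:path}(b) is proved only for $p\le p_0$, and Corollary~\ref{cor:power} omits the boundary exponent $a=1/4$. We have not identified the minimax dependence on $p$ when $1-2p\ll s$. Unbounded SNR, and source conditions stronger than a bound on $\|\bw^*\|$, are also outside our results.

\appendix
\section*{Technical Appendices}
\section*{Additional Notation}
GD is rotation-equivariant, so we take $\bS$ diagonal. Put $\bv=\bS^{1/2}\bw^*$, so that $\|\bv\|=s$, and $\xi_j=Y_j\widetilde Y_j$, so that $\E\xi_j=q$. The $n\times d$ matrix with rows $Y_j\bS^{-1/2}\bm X_j$ is
\[
\Z=\bxi\bv^\top+\G,
\]
where $\G$ is standard Gaussian and independent of $\bxi$. A coordinate index or index set in a subscript selects coordinates of a vector or columns of a matrix. On $\mathbb R^n$ we write $\langle\bx,\by\rangle_n=\bx^\top\by/n$, $|\bx|_n=\|\bx\|/\sqrt n$ and $\overline{\bx}=\langle\bm1,\bx\rangle_n$. Scalar functions act entrywise, $x_\pm=\max\{\pm x,0\}$, and $\sigma(m)=1/(1+e^{-m})$. Define
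\[
\bu_t=\bS^{1/2}\bw_t,\qquad\bm m_t=\Z\bu_t,\qquad\ba_t=\sigma(-\bm m_t),\qquad\bal_t=\gamma\sum_{\tau<t}\ba_\tau .
\]
The GD recursion then gives $\bu_t=\bS\Z^\top\bal_t/n$. Finally, let $\dist(\bu)=\big\|\bu/\|\bu\|-\bv/s\big\|$, with $\dist(\bm0)=\sqrt2$.

\section{Preliminary Lemmas}
Besides Hoeffding's and Bernstein's inequalities, we use the following standard facts; see \cite{vershynin,gordon} for the first three.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Ly$ with probability at most $2e^{-y^2/2}$.
\item For diagonal $\mathbf D\succeq0$, with probability at least $1-Ce^{-cn}$,
\begin{gather*}
\|\mathbf D\|_{\mathrm F}-1.1\sqrt n\|\mathbf D\|\le\|\mathbf D\G^\top\by\|\le\|\mathbf D\|_{\mathrm F}+1.1\sqrt n\|\mathbf D\|\quad\text{for all unit }\by\in\mathbb R^n,\\
\|\G\mathbf D\G^\top-(\tr\mathbf D)\mathbf I\|\lesssim\sqrt n\|\mathbf D\|_{\mathrm F}+n\|\mathbf D\|.
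\end{gather*}
The first line is Gordon's inequality with (F1). The second is Bernstein's inequality on a net of the sphere.
\item On a class of sets of VC dimension $k$, empirical frequencies are uniformly within $C\sqrt{k/n}+y$ of the probabilities, with probability at least $1-e^{-2ny^2}$.
\item If $\gamma\beta\le1$, convexity and $\beta$-smoothness make the map $\bw\mapsto\bw-\gamma\nabla\lle(\bw)$ nonexpansive. They also give $\lle(\bw_{t+1})\le\lle(\bw_t)-\frac\gamma2\|\nabla\lle(\bw_t)\|^2$, and $\lle(\bw_t)\le\lle(\bw)+\|\bw\|^2/(2\gamma t)$ for every $\bw$ and $t\ge1$.
\end{enumerate}

\begin{lemma}[Risk and direction]\label{lem:angle}
For $\bu=\bS^{1/2}\bw$, we have $\R(\bw)\asymp qs\dist(\bu)^2$ and $\R(\bw)\le qs$. For every $\by\ne\bm0$, we have $\dist(\bu)\le\dist(\by)+2\|\bu-\by\|/\|\by\|$.
\end{lemma}
\begin{proof}
Let $y=\bv^\top\bu/\|\bu\|$, with $y=0$ if $\bu=\bm0$. Then $\R(\bw)=q\int_y^s\phi$, where $\phi$ is the standard normal density, and $s-y=s\dist(\bu)^2/2$. On $[-s,s]$ we have $\phi(S)\le\phi\le1/2$. The last claim follows from the triangle inequality.
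\end{proof}

\begin{lemma}[Step size]\label{lem:step}
Let $\Lambda=\lambda_1+\tr\bS/n$. With probability at least $1-Ce^{-cn}$, we have $\beta\asymp\Lambda$. On this event the dyadic step size lies in a deterministic set $\Gamma$ of at most $C$ numbers, each of order $1/\Lambda$.
\end{lemma}
\begin{proof}
We have $n\beta=\|\Z\bS^{1/2}\|^2$. The upper bound follows from (F2) and $\|\bxi\bv^\top\bS^{1/2}\|^2\le nS^2\lambda_1$. Conversely, $\beta\ge\lambda_1|\Z_1|_n^2$ and $\beta\ge\|\Z\bS^{1/2}\|_{\mathrm F}^2/n^2$. By (F1), applied conditionally on $\bxi$, these are $\gtrsim\lambda_1$ and $\gtrsim\tr\bS/n$ with the stated probability.
\end{proof}

\section{Proof of the Early-Stopped GD Upper Bounds}\label{app:upper}
We use two small constants, $c_0$ and $c_*$, which depend only on $S$. Other constants do not depend on them until they are fixed at the end of the proof of Theorem~\ref{thm:upper}.

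\subsection{The Scalar Reference}
Let $x=s_0\xi+g$, where $0<s_0\le S$, $\xi$ is distributed as $\xi_1$, and $g\sim\mathcal N(0,1)$ is independent of $\xi$. Put $\varrho=\E x=qs_0$. Given $\theta\ge0$, define functions on $\mathbb R$ by $O_0=0$ and
\begin{align}\label{eq:ref}
A_\tau(x)=\sigma(-\rho_\tau x-O_\tau(x)),\qquad O_{\tau+1}=O_\tau+\theta A_\tau,
\end{align}
where the number $\rho_\tau$ is determined by $\E[xA_\tau(x)]=0$.

\begin{lemma}[Regularity of the reference]\label{lem:ref}
If $t\theta\le c_0$ and $c_0$ is small enough, then up to time $t$,
\[
\rho_\tau\asymp\varrho,\qquad|\E[\xi A_\tau(x)]|\lesssim q,\qquad|\rho_{\tau+1}-\rho_\tau|\lesssim\theta\varrho,\qquad\|A_{\tau+1}-A_\tau\|_\infty\lesssim\theta .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: The root.} We have $0\le O_\tau\le1$. The function $f_\tau(\rho)=\E[x\sigma(-\rho x-O_\tau(x))]$ is strictly decreasing. For $\rho>0$,
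\[
f_\tau(\rho)\le1/\rho-\sigma(-1)\E x_-,\qquad f_\tau(-\rho)\ge\sigma(-1)\E x_+-1/\rho .
\]
Since $\E x_\pm\gtrsim1$, there is a unique root $\rho_\tau$, and it lies in a fixed interval $[-C,C]$. On this interval $-f_\tau'\asymp1$.

\textbf{Step 2: Its size.} For every Lipschitz function $\psi$,
\begin{align}\label{eq:lip}
|\E[x\psi(x)]-\varrho\psi(0)|\le(1+S^2)\Lip(\psi).
\end{align}
Suppose that $\Lip(O_\tau)\le c\varrho$ for a small $c$. Applying \eqref{eq:lip} to $\sigma(-O_\tau)$ gives $f_\tau(0)\asymp\varrho$, so $\rho_\tau\asymp\varrho$ by Step 1. It follows that $\Lip(A_\tau)\lesssim\varrho$ and $\Lip(O_{\tau+1})\le\Lip(O_\tau)+C\theta\varrho$. For small $c_0$, the supposition therefore holds up to time $t$ by induction. Also, $|\E[\xi A_\tau(x)]|\le q+\Lip(A_\tau)\E|x|\lesssim q$.

\textbf{Step 3: Increments.} The function $m\mapsto\sigma(-m-\theta\sigma(-m))-\sigma(-m)$ and its derivative are bounded by $\theta$ in absolute value. Apply \eqref{eq:lip} to its composition with $x\mapsto\rho_\tau x+O_\tau(x)$. This gives $|f_{\tau+1}(\rho_\tau)|\lesssim\theta\varrho$, hence $|\rho_{\tau+1}-\rho_\tau|\lesssim\theta\varrho$. The last claim follows from the mean value theorem, because $|x|\sigma'(\rho x+o)\le1/\rho$ for $\rho>0$ and $o\in[0,1]$.
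\end{proof}

\subsection{Concentration Around the Reference}
Set
\[
\epsilon^2=q^2b(\eta)+\frac{r_2(\eta)+\log(2/\delta)}n .
\]
The right side of \eqref{eq:upper} is $C\epsilon^2/(qs)$. Since $\R\le qs$, we may assume that $\epsilon\le c_*qs$.

Split the coordinates into three sets. Let $H=\{i:\lambda_i\ge\eta\}$, let $M$ consist of the next $n$ coordinates (or all that remain), and let $F$ consist of the rest. Since $b(\eta)=\eta\|\bw_H^*\|^2+\|\bv_{H^c}\|^2\le c_*^2s^2$, we have $s_0:=\|\bv_H\|\ge s/2$. We also have $|H|+\log(2/\delta)\le c_*^2S^2n$.

Let $\be=\bv_H/s_0$, $\bx=\Z_H\be$ and $\theta=\gamma\tr(\bS_F)/n$. The hypothesis $r_1(\eta)\le n$ gives $\theta\le\gamma\eta$, so Lemma~\ref{lem:ref} applies. Define
\[
\bm o_\tau'=O_\tau(\bx),\qquad\bm m_\tau'=\rho_\tau\bx+\bm o_\tau',\qquad\ba_\tau'=\sigma(-\bm m_\tau')=A_\tau(\bx).
\]

\begin{lemma}[Good event]\label{lem:good}
If $c_*$ is small enough, the following hold with probability at least $1-\delta$.
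\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|\Z_{H\cup M}\|+\|\G_M\|\lesssim\sqrt n$ and $\beta\gtrsim\lambda_1$. For every $\bh\in\mathbb R^H$, at least $n/2$ entries of $\Z_H\bh$ have absolute value at least $\|\bh\|/2$.
\item $\|\G_F\bS_F\|/\sqrt n\lesssim\eta\epsilon$ and $\|\G_F\bS_F\G_F^\top/n-(\theta/\gamma)\mathbf I\|\lesssim\eta\epsilon$.
\item For all $\tau\le t$, we have $\|\Z_H^\top\ba_\tau'\|/n\lesssim\epsilon$, $\ \|\bS_M\G_M^\top\ba_\tau'\|/n\lesssim\eta\epsilon$ and $|\langle\bxi,\ba_\tau'\rangle_n|\lesssim q$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claims of (i) follow from (F2) and Lemma~\ref{lem:step}. For the last, each entry has the stated property with probability at least $\mathbb P(|g|\ge1/2)>0.6$. Complements of slabs in $\mathbb R^H$ have VC dimension $O(|H|)$, so (F3) applies.

For (ii), use (F2) with $\|\bS_F\|_{\mathrm F}^2\le\eta^2r_2(\eta)$ and $n\|\bS_F\|^2\le\|\bS_M\|_{\mathrm F}^2\le\eta^2r_2(\eta)$. Parts (i) and (ii) fail with probability at most $Ce^{-cn}\le\delta/2$.

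For (iii), let $\by_0=\ba_0'$ and $\by_\tau=\ba_\tau'-\ba_{\tau-1}'$. By Lemma~\ref{lem:ref}, the norms $\|\by_\tau\|_\infty$, $\tau\le t$, have deterministic upper bounds whose sum is $O(1)$. Each $\langle\bx,\by_\tau\rangle_n$ is an average of independent centred subgaussian variables. By the triangle inequality, $\sum_\tau|\langle\bx,\by_\tau\rangle_n|$ has subgaussian norm $O(n^{-1/2})$. The same holds with $\bxi$ in place of $\bx$, after centring each term. Hence, with probability at least $1-\delta/4$, for all $\tau\le t$,
\[
|\langle\bx,\ba_\tau'\rangle_n|\lesssim\epsilon,\qquad|\langle\bxi,\ba_\tau'\rangle_n|\lesssim q+\epsilon\lesssim q .
\]
Next, $\Z_H=\bx\be^\top+\G^\perp$ with $\G^\perp=\G_H(\mathbf I-\be\be^\top)$, and $(\G^\perp,\G_M)$ is independent of $\bx$. Condition on $\bx$. The sum $\sum_\tau\|(\G^\perp)^\top\by_\tau\|/n$ has mean $O(\sqrt{|H|/n})$ and Lipschitz constant $O(n^{-1/2})$. The sum $\sum_\tau\|\bS_M\G_M^\top\by_\tau\|/n$ has mean $O(\eta\sqrt{r_2(\eta)/n})$ and Lipschitz constant $O(\eta n^{-1/2})$. Now apply (F1).
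\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We work on the event of Lemma~\ref{lem:good} and assume $\gamma\beta\le1$. Define
\[
\bh_\tau=\bu_{\tau,H}-\rho_\tau\be,\qquad\bm o_\tau=\Z_{H^c}\bu_{\tau,H^c},\qquad\omega_\tau=|\bm o_\tau-\bm o_\tau'|_n,\qquad\zeta_\tau=|\ba_\tau-\ba_\tau'|_n .
\]
Then $\bm m_\tau=\bm m_\tau'+\Z_H\bh_\tau+(\bm o_\tau-\bm o_\tau')$.

\paragraph{Step 1: The trailing coordinates.} For $\tau<t$, write
\[
\dot\bu:=(\bu_{\tau+1}-\bu_\tau)/\gamma=\bS\bv\,\langle\bxi,\ba_\tau\rangle_n+\bS\G^\top\ba_\tau/n .
\]
On $H^c$, the first term has norm at most $C\eta\sqrt{b(\eta)}(q+\zeta_\tau)\lesssim\eta(\epsilon+\zeta_\tau)$. The second obeys the same bound on $M$, by (i) and (iii), and on $F$, by (ii) and $|\ba_\tau|_n\le1$. Thus $\|\dot\bu_{H^c}\|\lesssim\eta(\epsilon+\zeta_\tau)$. Furthermore,
\[
(\bm o_{\tau+1}-\bm o_\tau)/\gamma=\Z_M\dot\bu_M+\bxi\,\bv_F^\top\dot\bu_F+\G_F\bS_F\bv_F\langle\bxi,\ba_\tau\rangle_n+\G_F\bS_F\G_F^\top\ba_\tau/n .
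\]
In the norm $|\cdot|_n$, the first three terms are $O(\eta(\epsilon+\zeta_\tau))$. By (ii), the last is within the same distance of $(\theta/\gamma)\ba_\tau'=(\bm o_{\tau+1}'-\bm o_\tau')/\gamma$. Summing over time gives
\begin{align}\label{eq:tail}
\Omega:=\max_{\tau\le t}\big(\omega_\tau+\|\bu_{\tau,H^c}\|\big)\le Cc_0\Big(\epsilon+\frac1t\sum_{\tau<t}\zeta_\tau\Big).
\end{align}
In particular $\Omega\le Cc_0$, because $\zeta_\tau\le1$.

\paragraph{Step 2: Curvature.} Let $\widetilde\ba_\tau=\sigma(-\bm m_\tau'-\Z_H\bh_\tau)$ and $D_\tau=\langle\ba_\tau'-\widetilde\ba_\tau,\Z_H\bh_\tau\rangle_n$. Since $\sigma$ is increasing and $\frac14$-Lipschitz,
\begin{align}\label{eq:coco}
D_\tau\ge4|\ba_\tau'-\widetilde\ba_\tau|_n^2,\qquad|\ba_\tau-\widetilde\ba_\tau|_n\le\Omega,\qquad\zeta_\tau\le\sqrt{D_\tau}+\Omega .
\end{align}
We have $|\bm m_\tau'|_n\lesssim1$, so at least $3n/4$ entries of $\bm m_\tau'$ are bounded by a constant. By (i), at least $n/4$ of these indices also satisfy $|(\Z_H\bh_\tau)_j|\ge\|\bh_\tau\|/2$. Every summand of $D_\tau$ is nonnegative, and $y(\sigma(-m)-\sigma(-m-y))\gtrsim\min\{y^2,|y|\}$ for bounded $m$. Therefore
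\begin{align}\label{eq:curv}
D_\tau\gtrsim\min\{\|\bh_\tau\|^2,\|\bh_\tau\|\}.
\end{align}

\paragraph{Step 3: The leading coordinates.} Put $\bm\Delta_\tau=\bS_H^{-1/2}\bh_\tau$ and $\bm f_\tau=\bS_H^{1/2}\Z_H^\top\ba_\tau/n$. Then
\[
\bm\Delta_{\tau+1}=\bm\Delta_\tau+\gamma\bm f_\tau-(\rho_{\tau+1}-\rho_\tau)\bw_H^*/s_0 .
\]
Decompose $\ba_\tau=\ba_\tau'+(\widetilde\ba_\tau-\ba_\tau')+(\ba_\tau-\widetilde\ba_\tau)$. By (i), (iii), \eqref{eq:coco} and $\gamma\lambda_1\lesssim\gamma\beta\le1$,
\[
\bm f_\tau^\top\bm\Delta_\tau\le-D_\tau+C(\epsilon+\Omega)\|\bh_\tau\|,\qquad\gamma\|\bm f_\tau\|^2\le\tfrac12D_\tau+C(\epsilon+\Omega)^2 .
\]
The cross term $C(\epsilon+\Omega)\|\bh_\tau\|$ is at most $\frac14D_\tau+C'(\epsilon+\Omega)^2$. If $\|\bh_\tau\|\le1$, this follows from \eqref{eq:curv} and Young's inequality. Otherwise it follows from \eqref{eq:curv} because $\epsilon+\Omega\le c_*S+Cc_0$ is small. Hence
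\[
\|\bm\Delta_\tau+\gamma\bm f_\tau\|^2\le\|\bm\Delta_\tau\|^2-\gamma D_\tau+C\gamma(\epsilon+\Omega)^2 .
\]
Let $V_\tau=\|\bm\Delta_\tau\|^2+q^2\|\bw_H^*\|^2$. Lemma~\ref{lem:ref} gives $|\rho_{\tau+1}-\rho_\tau|/s_0\lesssim\theta q$, so
\[
V_{\tau+1}\le(1+C\theta)^2\big(V_\tau-\gamma D_\tau+C\gamma(\epsilon+\Omega)^2\big).
\]
Moreover, $V_0\lesssim q^2\|\bw_H^*\|^2\le\epsilon^2/\eta$. Divide by $(1+C\theta)^{2\tau+2}\asymp1$ and sum over $\tau<t$. Since $\gamma\eta t\ge c_0/2$, we obtain
\begin{align}\label{eq:head}
D:=\frac1t\sum_{\tau<t}D_\tau\le C\big(\epsilon^2/c_0+\Omega^2\big).
\end{align}

\paragraph{Step 4: Conclusion.} By \eqref{eq:tail}, \eqref{eq:coco} and \eqref{eq:head},
\[
\Omega\le Cc_0(\epsilon+\sqrt D+\Omega)\le C\sqrt{c_0}\,\epsilon+Cc_0\Omega .
\]
Fix $c_0$ and $c_*$ small enough for the preceding steps and for $Cc_0\le1/2$. Then $\Omega\lesssim\epsilon$ and $D\lesssim\epsilon^2$. Extend $\be$ by zeros to $\mathbb R^d$. Lemma~\ref{lem:angle} gives $\dist(\be)\le2\sqrt{b(\eta)}/s$. Applying that lemma again with $\by=\rho_\tau\be$, where $\rho_\tau\asymp qs$, and using $\R\le qs\le S$, we get
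\[
\R(\bw_\tau)\lesssim\frac{\min\{1,\|\bh_\tau\|^2\}+\Omega^2+\epsilon^2}{qs}\lesssim\frac{D_\tau+\epsilon^2}{qs}.
\]
Averaging over $\tau<t$ proves the theorem. The proof allows any sufficiently small constant $c_0$.\qed

\subsection{Proof of Theorem \ref{thm:holdout}}\label{app:holdout}
\paragraph{Step 1: A good candidate.} Let $t$ be the largest number of the form $2^l$, $l\ge0$, with $\gamma\eta t\le c_0$, or let $t=1$ if there is none. We claim that \eqref{eq:upper} holds with probability at least $1-\delta$ for this $t$ and the dyadic step size.

As before, we may assume that $\epsilon/(qs)$ is small. Then $\eta/\lambda_1$ is small, because $b(\eta)\ge s^2\min\{1,\eta/\lambda_1\}$. Consequently $\tr\bS\le\lambda_1r_1(\eta)\le n\lambda_1$. On the event of Lemma~\ref{lem:step}, we thus have $\gamma\asymp1/\lambda_1$ and $c_0/2\le\gamma\eta t\le c_0$. Theorem~\ref{thm:upper} and a union bound over $\Gamma$ prove the claim.

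For small $c_0$ we also have $t\le\lambda_1/\eta\le2^J$. At least half of the times $\tau<t$ have risk at most twice the average. One of them is a candidate, except with probability $2^{-J}$.

\paragraph{Step 2: Selection.} We may assume that $\epsilon'=\sqrt{\log(J/\delta)/n}$ is small. Condition on the at most $J(J+1)$ candidates. For a unit vector $\bu$, let $\widehat P(\bu)\in\mathbb R^2$ consist of the first two empirical moments of the validation margins $Y_j'\bm X_j'^\top\bS^{-1/2}\bu$. Its mean is $P(\bu)=(q\bv^\top\bu,\ 1+(\bv^\top\bu)^2)$. The score \eqref{eq:score} equals $\Upsilon(\widehat P(\bu))$, where $\Upsilon(y_1,y_2)=y_1/\sqrt{y_2}$. The derivative of $y/\sqrt{1+y^2}$ is of order one on $[-S,S]$, so
\[
\Upsilon(P(\bv/s))-\Upsilon(P(\bu))\asymp qs\dist(\bu)^2 .
\]
Let $Q=\widehat P-P$. A difference of two squared margins is a product of two subgaussian variables. Bernstein's inequality therefore gives, with probability at least $1-\delta$, for $\bv/s$ and all candidate directions,
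\[
\|Q(\bu)\|\lesssim\epsilon',\qquad\|Q(\bu)-Q(\bv/s)\|\lesssim\epsilon'\dist(\bu).
\]
The error in the score is $\int_0^1\nabla\Upsilon(P+yQ)^\top Q\,dy$. The first two derivatives of $\Upsilon$ are bounded on the relevant region, and $P$ is Lipschitz. Hence the errors at $\bu$ and at $\bv/s$ differ by $O(\epsilon'\dist(\bu))$. This also holds for the zero iterate, whose score has no error.

Let $\widehat d$ and $d_0$ be the values of $\dist$ at the selected and the good candidate. Comparing their scores gives $qs\widehat d^{\,2}\lesssim qsd_0^2+\epsilon'(\widehat d+d_0)$. Thus $qs\widehat d^{\,2}\lesssim qsd_0^2+\epsilon'^2/(qs)$. Lemma~\ref{lem:angle} and a rescaling of $\delta$ finish the proof.\qed

\section{Proof of the Minimax Rate}\label{app:minimax}
\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Step 1: Upper bound.} Let $\widehat\bv$ keep the first $k=N(2\eta^*)$ coordinates of $\Z^\top\bm1/(nq)$ and set the others to zero. By \eqref{eq:count},
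\[
\E\|\widehat\bv-\bv\|^2\le2B^2\eta^*+\frac{k(1+S^2)}{nq^2}\lesssim B^2\eta^* .
\]
Apply Lemma~\ref{lem:angle} to $\bw=\bS^{-1/2}\widehat\bv$.

\textbf{Step 2: Reduction to estimation.} With respect to $\mathcal N(\bm0,\mathbf I)\otimes\mathrm{Unif}\{\pm1\}$, the pair $(\bS^{-1/2}\bm X,Y)$ has density
\[
f_{\bv}(\bg,y)=e^{-s^2/2}\big(\cosh(\bv^\top\bg)+qy\sinh(\bv^\top\bg)\big).
\]
For a classifier $h$ of the whitened covariate, let $\by_h=\sqrt{\pi/2}\,\E[\bg h(\bg)]$, where $\bg$ is standard normal. Then $\|\by_h\|\le1$. Since $|\sinh y|\ge|y|$,
\[
\R(h)=qe^{-s^2/2}\,\E\big[|\sinh(\bv^\top\bg)|\mathbf 1\{h(\bg)\ne\sign(\bv^\top\bg)\}\big]\ge q\phi(s)(s-\bv^\top\by_h)\ge\frac{q\phi(s)}{2s}\|s\by_h-\bv\|^2 .
\]

\textbf{Step 3: Divergence.} If $\|\bv\|=\|\bv'\|=s$, we claim that $\mathrm{KL}(f_{\bv}\|f_{\bv'})\lesssim q^2\|\bv-\bv'\|^2$. For $q\ge1/2$, revealing $\widetilde Y$ gives the bound $\|\bv-\bv'\|^2/2$. For $q<1/2$, we have $f_{\bv'}\gtrsim1$. Under the reference measure, $\E[f_{\bv}f_{\bv'}]=\psi(\bv^\top\bv')$ with $\psi=\cosh+q^2\sinh$. Bounding KL by the chi-squared divergence gives
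\[
\mathrm{KL}(f_{\bv}\|f_{\bv'})\lesssim\psi(s^2)-\psi(\bv^\top\bv')\lesssim(s^2+q^2)\|\bv-\bv'\|^2 .
\]
The claim follows because $s\le Sq$.

\textbf{Step 4: Assouad's lemma.} Since $\eta^*\le\lambda_2$, some $k\ge2$ satisfies $\lambda_k\ge\eta^*$ and $k\ge nq^2B^2\eta^*$. Let $\kappa^2=c\min\{s^2,B^2\eta^*\}$ and consider the $2^{k-1}$ vectors
\[
\bv=\sqrt{s^2-\kappa^2}\,\be_1+\frac\kappa{\sqrt{k-1}}\sum_{i=2}^k\pm\be_i .
\]
They belong to the class, as $\|\bw^*\|^2\le s^2/\lambda_1+\kappa^2/\eta^*\le B^2$. For small $c$, changing one sign gives an $n$-sample divergence of at most $Cnq^2\kappa^2/k\le1/2$. Under this bound, Assouad's lemma \cite[Theorem 2.12]{tsybakov} states that every estimator of the signs makes at least $(k-1)/4$ errors in expectation at some vertex. Hence $\max_{\bv}\E\|s\by_{\widehat h}-\bv\|^2\ge\kappa^2/4$, and Step 2 completes the proof.
\end{proof}

\section{Proof of the Lower Bounds Along the GD Path}\label{app:path}
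In this section $T=\gamma t$ and $L_t=\lle(\bw_t)$.

\subsection{Optimisation Lemmas}
\begin{lemma}[Leaving out features]\label{lem:loo}
Let primes denote the GD run, with the same step size, on the data whose columns in a set $I$ are replaced by zero. If $\gamma\beta\le1$, then
\[
\|\bw_t-\bw_t'\|\le\gamma\sum_{l\in I}\sqrt{\lambda_l}\sum_{\tau<t}|\langle\Z_l,\ba_\tau'\rangle_n| .
\]
\end{lemma}
\begin{proof}
The vector $\bw_\tau'$ vanishes on $I$. One step of the full GD from $\bw_\tau'$ therefore lands at $\bw_{\tau+1}'+\gamma\sum_{l\in I}\sqrt{\lambda_l}\langle\Z_l,\ba_\tau'\rangle_n\be_l$. Apply the nonexpansiveness in (F4) and induct on $t$.
\end{proof}

\begin{lemma}[Loss and accumulated residuals]\label{lem:dual}
If $\gamma\beta\le1$, $t\ge1$ and $y=\overline{\bal}_t/T$, then
\[
L_t+\frac{\|\bw_t\|^2}{2T}\le y\log\frac ey\le\min\{1,2\sqrt y\}.
\]
\end{lemma}
\begin{proof}
For $a=\sigma(-m)$, the quantity $\ell(m)+am$ is the binary entropy of $a$, which is at most $a\log(e/a)$. Expanding the square and using the descent inequality in (F4) gives
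\[
L_{\tau+1}+\frac{\|\bw_{\tau+1}\|^2-\|\bw_\tau\|^2}{2\gamma}\le L_\tau+\langle\ba_\tau,\bm m_\tau\rangle_n\le\overline{\ba_\tau\log(e/\ba_\tau)} .
\]
Average over $\tau<t$, and use the monotonicity of $L_\tau$ and Jensen's inequality.
\end{proof}

The next lemma lets us use Lemma~\ref{lem:loo} over an infinite horizon.

\begin{lemma}[Residuals are nearly orthogonal to fresh noise]\label{lem:alltime}
Run GD on a deterministic matrix $\W$ of signed covariates, so that $\bm m_t=\W\bw_t$, with $\gamma\|\W\|^2\le n$. Suppose that, for some $\nu>0$ and some probability vector $\bpi^0$,
\[
\W\W^\top\succeq cn\nu\mathbf I,\qquad\gamma\nu\gtrsim1/n,\qquad\|\bpi^0\|_\infty\lesssim1/n,\qquad\|\W^\top\bpi^0\|^2\lesssim\nu .
\]
If $n$ is large enough, then $|\bal_t|_n\lesssim\overline{\bal}_t$ for all $t$, and for $\bg\sim\mathcal N(\bm0,\mathbf I_n)$,
\[
\E\sup_{t\ge1}\frac\gamma{\overline{\bal}_t}\sum_{\tau<t}|\langle\bg,\ba_\tau\rangle_n|\lesssim\frac{\log^{5/2}n}{\sqrt n}.
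\]
The constants depend only on those in the hypotheses.
\end{lemma}
\begin{proof}
The hypotheses imply that $\gamma\nu\lesssim1$, $\|\nabla\lle(\bw_t)\|^2\gtrsim\nu|\ba_t|_n^2$ and $\|\bw_t\|^2\gtrsim\nu|\bal_t|_n^2$.

\textbf{Step 1: The size of $\bal_t$.} Jensen's inequality with weights $\bpi^0$ gives $L_t\gtrsim\exp(-C\sqrt\nu\|\bw_t\|)$. Lemma~\ref{lem:dual} gives $\|\bw_t\|^2\le2T$ and $\overline{\bal}_t\ge TL_t^2/4$. Hence $\overline{\bal}_t\gtrsim T$ up to and including the first time at which $\nu T\ge1$. As $\overline{\bal}_t$ is increasing,
\begin{align}\label{eq:alpha}
\overline{\bal}_t\gtrsim\min\{T,1/\nu\}\quad\text{for all }t.
\end{align}
The same inequalities give
\[
\|\bw_t\|^2\le2\overline{\bal}_t\log(4e/L_t^2)\lesssim\overline{\bal}_t(1+\sqrt\nu\|\bw_t\|),
\]
and so $|\bal_t|_n^2\lesssim\overline{\bal}_t/\nu+\overline{\bal}_t^{\,2}$. Together with \eqref{eq:alpha} and $|\bal_t|_n\le T$, this proves the first claim.

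\textbf{Step 2: Times up to $t_1=n^3$.} Apply (F4) with $\bw=3(\log n)\W^\top(\W\W^\top)^{-1}\bm1$. For $1\le t\le t_1$,
\[
L_t\le n^{-3}+\frac{C\log^2n}{\nu T}\lesssim\frac{\log^2n}{\nu T}.
\]
In particular $nL_{t_1}\le1/4$. By Cauchy--Schwarz and (F4),
\[
\gamma\sum_{t\le\tau<2t}\|\nabla\lle(\bw_\tau)\|\le\sqrt{2TL_t}\lesssim\frac{\log n}{\sqrt\nu}.
\]
The first step has length at most $\sqrt{2\gamma}\lesssim\nu^{-1/2}$. Summing over dyadic $t$, the path up to $t_1$ has length $O(\nu^{-1/2}\log^2n)$. With \eqref{eq:alpha}, this gives for $t\le t_1$
\[
\gamma\sum_{\tau<t}|\ba_\tau|_n\lesssim\min\{T,\nu^{-1}\log^2n\}\lesssim\overline{\bal}_t\log^2n .
\]
Since $\E\max_{\tau<t_1}|\langle\bg,\ba_\tau\rangle_n|/|\ba_\tau|_n\lesssim\sqrt{\log n/n}$, the terms with $\tau<t_1$ obey the required bound.

\textbf{Step 3: Later times.} Let $\tau\ge t_1$. By convexity, every individual loss is at most $nL_\tau\le1/4$ on the segment $[\bw_\tau,\bw_{\tau+1}]$. Since $\ell''\le\ell$ and $\sigma(-m)=1-e^{-\ell(m)}$,
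\[
L_\tau-L_{\tau+1}\ge(1-nL_\tau)\gamma\|\nabla\lle(\bw_\tau)\|^2,\qquad\overline{\ba}_\tau\ge(1-nL_\tau)L_\tau,\qquad\min_jm_{\tau,j}\ge\log\frac1{2nL_\tau}.
\]
Using $(1-y)^{-2}\le1+4y$ on $[0,1/4]$, we deduce that
\[
\sum_{t_1\le\tau<t}\frac{\gamma\|\nabla\lle(\bw_\tau)\|^2}{\overline{\ba}_\tau}\le\sum_{t_1\le\tau<t}(1+4nL_\tau)\frac{L_\tau-L_{\tau+1}}{L_\tau}\le\log\frac{L_{t_1}}{L_t}+1 .
\]
Let $\bpi_\tau=\ba_\tau/(n\overline{\ba}_\tau)$, and let $\bpi^*$ minimise $\|\W^\top\bpi\|$ over probability vectors. Then $\|\W^\top\bpi^*\|^2\lesssim\nu$, and hence $\|\bpi^*\|^2\lesssim1/n$. The optimality of $\bpi^*$ gives
\[
\gamma\overline{\ba}_\tau\|\W^\top(\bpi_\tau-\bpi^*)\|^2\le\gamma\overline{\ba}_\tau\bpi_\tau^\top\W\W^\top(\bpi_\tau-\bpi^*)=\frac{\gamma\|\nabla\lle(\bw_\tau)\|^2}{\overline{\ba}_\tau}-(\bm m_{\tau+1}-\bm m_\tau)^\top\bpi^* .
\]
When we sum over $t_1\le\tau<t$, the terms in $\log L_t$ cancel. The sum is at most $1+\log(2nL_{t_1})+\|\W^\top\bpi^*\|\|\bw_{t_1}\|\lesssim\log^2n$. Therefore
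\[
\sum_{\tau\ge t_1}\gamma\overline{\ba}_\tau\|\bpi_\tau-\bpi^*\|^2\lesssim\frac{\log^2n}{n\nu}.
\]
For every $t>t_1$, Cauchy--Schwarz and \eqref{eq:alpha} give
\[
\frac\gamma{\overline{\bal}_t}\sum_{t_1\le\tau<t}|\langle\bg,\ba_\tau\rangle_n|\le|\bg^\top\bpi^*|+C\Big(\nu\sum_{\tau\ge t_1}\gamma\overline{\ba}_\tau\big(\bg^\top(\bpi_\tau-\bpi^*)\big)^2\Big)^{1/2}.
\]
The right side does not depend on $t$ and has expectation $O(\log n/\sqrt n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}
In both parts the hypotheses force $n$ to be large. We will choose a unit vector $\bv$ with $v_1\ge1/2$ and at most three nonzero coordinates. Let $U$ be the set of its zero coordinates, and let $\bx=\Z_1$.

Apply (F2) to $\mathbf D=\operatorname{diag}(\min\{\lambda_i,\lambda_{2n}\})_{i\in U}$ and to $\mathbf D^{1/2}$. For both matrices, the Frobenius norm is at least $\sqrt{2n-3}$ times the spectral norm. Hence, with probability at least $0.99$,
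\begin{align}\label{eq:smin}
\G_U\bS_U^2\G_U^\top\succeq cn\nu_2^2\mathbf I,\qquad\G_U\bS_U\G_U^\top\succeq cn\nu_1\mathbf I,\qquad\overline{\bx_\pm}\asymp1,\qquad\overline{\bx}\ge q/4,
\end{align}
and the event of Lemma~\ref{lem:step} holds. We work on this event. Since $\dist(\bu_0)=\sqrt2$, it suffices to consider $t\ge1$.

\paragraph{Proof of part (a).} Let $i$ be the first index with $\lambda_i\le\eta$. As $\lambda_{2n}\le\eta<\lambda_1$, we have $2\le i\le2n$ and $\lambda_i\ge\eta/K$. Put
\[
\kappa^2=B^2\lambda_i/2,\qquad\bv=\sqrt{1-\kappa^2}\,\be_1+\kappa\be_i .
\]
This defines a member of $\mathcal U(B,1)$, where $\kappa$ is small and $\kappa\gtrsim n^{-1/2}$. Since $\tr\bS/n\le2\lambda_1+\nu_1$, we have $\gamma\asymp1/\lambda_1$.

Let $P=\{1,\dots,2n\}$. By (F2), with probability at least $0.99$, for all $t$,
\begin{align}\label{eq:margins}
\bm m_t=\Z_P\bu_{t,P}+\mathbf K\bal_t,\qquad\|\Z_P\|\lesssim\sqrt n,\qquad\|\mathbf K\|\lesssim\nu_1\le\eta,
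\end{align}
where $\mathbf K=\G_{P^c}\bS_{P^c}\G_{P^c}^\top/n$. Let $c_1>0$ be a small constant.

\emph{Step 1: $T\le c_1/\eta$.} By (F4), $L_t\le L_1\le\log2-\gamma\lambda_1\overline{\bx}^2/8\le\log2-c$. Since $\ell$ is $1$-Lipschitz, $|\bm m_t|_n\gtrsim1$. For small $c_1$, \eqref{eq:margins} and $|\bal_t|_n\le T$ then give $\|\bu_t\|\gtrsim1$. On the other hand, Lemma~\ref{lem:loo} with $I=\{i\}$ gives
\[
|u_{t,i}|\le\eta\gamma\sum_{\tau<\lfloor c_1/(\gamma\eta)\rfloor}\big(\kappa+|\langle\G_i,\ba_\tau'\rangle_n|\big).
\]
For each fixed $\gamma\in\Gamma$, the primed run is independent of $\G_i$. The right side thus has mean at most $c_1(\kappa+n^{-1/2})\lesssim c_1\kappa$. Sum over $\Gamma$ and apply Markov's inequality. For small $c_1$, with probability at least $0.9$, we get $|u_{t,i}|\le\kappa\|\bu_t\|/2$ throughout this range. Hence $\dist(\bu_t)\ge\kappa/2$.

\emph{Step 2: $T>c_1/\eta$.} We show that $\dist(\bu_t)\gtrsim\nu_2/\eta$. As $\nu_2\le\eta$, we may assume that $\dist(\bu_t)\le c_2$ for a small constant $c_2$. Then $\bu_t/\|\bu_t\|$ is within $c_2+2\kappa$ of $\be_1$. From $\ell(m)\ge m_-$ and \eqref{eq:margins},
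\[
\log2\ge L_t\ge\|\bu_t\|\big(\tfrac12\overline{\bx_-}-C(c_2+\kappa)\big)-C\eta|\bal_t|_n .
\]
It follows that $\|\bu_t\|+|\bm m_t|_n\lesssim1+\eta|\bal_t|_n$. If $\eta|\bal_t|_n\le1$, then $L_t\ge\ell(|\bm m_t|_n)\gtrsim1$, and Lemma~\ref{lem:dual} gives $|\bal_t|_n\ge TL_t^2/4\gtrsim1/\eta$. So in all cases $\eta|\bal_t|_n\gtrsim1$, and therefore $\|\bu_t\|\lesssim\eta|\bal_t|_n$. By \eqref{eq:smin},
\[
\dist(\bu_t)\ge\frac{\|\bu_{t,U}\|}{\|\bu_t\|}\gtrsim\frac{\nu_2|\bal_t|_n}{\eta|\bal_t|_n}=\frac{\nu_2}\eta .
\]
The two steps and Lemma~\ref{lem:angle} prove (a).

\paragraph{Proof of part (b).}
\emph{Step 1: The instance.} By \eqref{eq:count}, $N(2\eta^*)\le2n\eta^*/\lambda_1<2n$. Hence $\lambda_{2n}<2\eta^*$ and $\sum_{i\le2n}\lambda_i\le6n\eta^*\le\tr\bS/2$. In particular, $\tr\bS\le2n\nu_1$.

Let $\eta=c_3\chi\lambda_1$ for a small constant $c_3$. The constant $C$ in the hypothesis is chosen after $c_3$, and it ensures that $\eta>\lambda_{2n}$. As the spectrum has no gaps, there are indices $2\le i<i'$ with
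\[
\eta\le\lambda_{i'}\le K\eta,\qquad9\lambda_{i'}\le\lambda_i\le9K^2\eta .
\]
Put $I=\{i,i'\}$, $\kappa^2=c_3\chi/2$ and $\bv=\sqrt{1-2\kappa^2}\,\be_1+\kappa(\be_i+\be_{i'})$. Then $\|\bw^*\|^2\le2/\lambda_1$ and $\lambda_i\le18K^2c_3\nu_1$.

\emph{Step 2: The run without $I$.} Let $\W$ be $\Z\bS^{1/2}$ with the columns in $I$ replaced by zero. We check the hypotheses of Lemma~\ref{lem:alltime} for $\nu=\nu_1$, with universal constants. The lower bound on $\W\W^\top$ follows from \eqref{eq:smin}. Also $\gamma\nu_1\gtrsim\nu_1/\tr\bS\gtrsim1/n$.

Choose $\pi_j^0$ proportional to $\overline{\bx_-}$ if $x_j>0$, and to $\overline{\bx_+}$ otherwise. Then $\bx^\top\bpi^0=0$ and $\|\bpi^0\|_\infty\lesssim1/n$. Moreover,
\[
\E\big[\|\W^\top\bpi^0\|^2\mid\bx\big]\le\|\bpi^0\|^2\tr\bS\lesssim\nu_1 ,
\]
so the last hypothesis holds outside an event of probability $0.01$.

For each fixed $\gamma\in\Gamma$, the primed run is independent of $\G_I$. Apply Lemma~\ref{lem:alltime} conditionally on $\W$, for every $\gamma\in\Gamma$ with $\gamma\|\W\|^2\le n$. Since $\kappa^2\ge c_3C\log^5n/(2n)$, Markov's inequality shows that, with probability at least $0.9$, for all $t\ge1$ and $l\in I$,
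\[
\gamma\sum_{\tau<t}|\langle\G_l,\ba_\tau'\rangle_n|\le\tfrac14\kappa\,\overline{\bal_t'},\qquad|\bal_t'|_n\le C_1\overline{\bal_t'},
\]
where $C_1$ is universal. If $p_0$ is a small enough universal constant, then with probability at least $0.99$ we also have $|\bxi-\bm1|_n\le1/(8C_1)$ and $|\Z_l|_n\le3$ for $l\in I$. As $\Z_l=\kappa\bxi+\G_l$, it follows that
\begin{align}\label{eq:primed}
\big|\langle\Z_l,\bal_t'\rangle_n-\kappa\overline{\bal_t'}\big|\le\tfrac38\kappa\overline{\bal_t'} .
\end{align}

\emph{Step 3: The full run.} Lemma~\ref{lem:loo} gives $\|\bw_t-\bw_t'\|\le3\sqrt{\lambda_i}\,\kappa\overline{\bal_t'}$. Outside $I$, this difference equals $\W^\top(\bal_t-\bal_t')/n$. Hence, for small $c_3$,
\[
|\bal_t-\bal_t'|_n\le C\sqrt{\lambda_i/\nu_1}\,\kappa\overline{\bal_t'}\le\tfrac1{24}\kappa\overline{\bal_t'} .
\]
With \eqref{eq:primed}, this shows that for both $l\in I$ and all $t\ge1$,
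\[
\frac{u_{t,l}}{\lambda_l}=\langle\Z_l,\bal_t\rangle_n\in\big[\tfrac12\kappa\overline{\bal_t'},\ \tfrac32\kappa\overline{\bal_t'}\big].
\]
Thus $u_{t,i}\ge3u_{t,i'}$, whereas $v_i=v_{i'}=\kappa$. One of these two coordinates of $\bu_t/\|\bu_t\|$ must differ from $\kappa$ by at least $\kappa/2$. Lemma~\ref{lem:angle} gives $\R(\bw_t)\gtrsim\kappa^2\asymp\chi$.\qed

\section{Proofs for Square-FCD and Polynomial Spectra}\label{app:spectra}
\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
If $B^2\eta^*\ge cs^2$, the claims follow from $\R\le qs$ and Theorem~\ref{thm:minimax}. Otherwise, for small $c$, we have $2\eta^*\le\lambda_1$, and $N(2\eta^*)\le n/2$ by \eqref{eq:count}. Take $\eta=4K\eta^*$. Then
\[
r_1(\eta)\le N(2\eta^*)+\frac{r_1(2\eta^*)}{2K}\le n,\qquad r_2(\eta)\le(1+K)N(2\eta^*)\lesssim nq^2B^2\eta^*,\qquad b(\eta)\lesssim B^2\eta^* .
\]
Also $nq^2B^2\eta^*\ge1$, because $\eta^*<\lambda_1$. Stop at a uniformly random time below the $t$ of Appendix~\ref{app:holdout}, Step 1. Integrating the tail bound proved there gives $\mathfrak G\lesssim qB^2\eta^*/s\asymp\mathfrak M$.

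For $\hat t$, the assumption on $J$ gives $\eta\ge1/(nB^2)\ge2^{-J}\lambda_1$. Integrate the bound of Theorem~\ref{thm:holdout}. The exceptional event contributes at most $2^{-J}qs\lesssim1/(nqs)\lesssim\mathfrak M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Truncation preserves \eqref{eq:fcd2}, so (ii) implies (i) by Theorem~\ref{thm:optimal}. Now suppose that (ii) fails. Let $f(k)=k\lambda_k^2$, and for integers $R\ge2$ let $\varphi(R)=\limsup_kf(Rk)/f(k)$.

\textbf{Step 1: $\varphi(R)\ge1$ for every $R$.} If $\varphi(R)<1$, then $\sum_{j\ge k}\lambda_j^2\le R\sum_{l\ge0}f(R^lk)\lesssim f(k)$ for all large $k$, and hence for all $k$. Taking $k=N(\eta)+1\le2N(\eta)$ would give \eqref{eq:fcd2}.

\textbf{Step 2: Choosing $n$ and $d$.} Fix $A\ge8$. We find infinitely many $k$, with $n\ge k$ a fixed multiple of $k$ and with $d\ge2n$, such that
\begin{align}\label{eq:bad}
n\nu_2^2\ge Af(k),\qquad r_1(\lambda_k)\le2n .
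\end{align}
If $\sup_R\varphi(2R)=\infty$, choose $R$ with $\varphi(2R)>A$, and put $n=Rk$ and $d=2n$. Then $n\nu_2^2=f(2Rk)$ and $r_1\le d$, so \eqref{eq:bad} holds for infinitely many $k$.

Otherwise, $\sup_R\varphi(2R)<M$ for some finite $M>1$. Fix an integer $m\ge2$. By Step 1, infinitely many $k$ satisfy $f(2^{4m}k)\ge f(k)/2$. For large such $k$ and all $0\le l\le4m$,
\[
f(k)/(2M)\le f(2^{4m}k)/M\le f(2^lk)\le Mf(k).
\]
Thus $\lambda_j\asymp\lambda_k\sqrt{k/j}$ for $k\le j\le2^{4m}k$, with constants depending only on $M$. Put $n=2^{3m}k$ and $d=2^{4m}k$. Then $n\nu_2^2\gtrsim mf(k)$ and $r_1(\lambda_k)\lesssim2^{2m}k$. This gives \eqref{eq:bad} for large $m$.

\textbf{Step 3: The ratio.} Put $B^2=k/(nq^2\lambda_k)$, so that $\eta^*=\lambda_k$. For large $k$ we have $B^2\lambda_1\ge2$, since $\lambda_k\to0$. The triple $(n,d,B)$ is then among those in (i), and $\mathfrak M\lesssim k/n$.

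Let $\eta=A^{1/3}\lambda_k$. By \eqref{eq:bad}, $\nu_1\le\lambda_kr_1(\lambda_k)/n\le\eta$ and $Ak\le r_1(\lambda_k)\le2n$. Hence $1/n\le B^2\eta\le2A^{-2/3}q^{-2}$. For large $A$, Theorem~\ref{thm:path}(a) applies and gives $\mathfrak G\gtrsim A^{1/3}k/n$. Since $A$ is arbitrary, (i) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
We have $\eta^*\asymp n^{-2a/(2a+1)}$, so Theorem~\ref{thm:minimax} gives $\mathfrak M$.

\textbf{Upper bound.} Every $\eta\ge\tr\bS/n$ satisfies $r_1(\eta)\le n$ and $\eta\ge\lambda_1/n$. If $a>1/4$, then $r_2(\eta)\lesssim\eta^{-1/(2a)}$, and we take $\eta=\eta^*+\tr\bS/n$. If $a<1/4$, then $r_2(\eta)\lesssim d^{1-4a}/\eta^2$, and we take $\eta=(d^{1-4a}/n)^{1/3}+\tr\bS/n$. Integrate the bounds of Theorems~\ref{thm:upper} and~\ref{thm:holdout} as in the proof of Theorem~\ref{thm:optimal}.

\textbf{Lower bound.} The first term follows from $\mathfrak G\ge\mathfrak M$. Since $\log^5n/n\lesssim\eta^*$, either $\chi\lesssim\mathfrak M$ or Theorem~\ref{thm:path}(b) applies. In both cases $\mathfrak G\gtrsim\min\{1,\tr\bS/n\}$.

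For $a<1/4$ we have $\nu_2^2\asymp d^{1-4a}/n$. Put $\eta=\nu_2^{2/3}$. If $\eta\ge\nu_1$ and $B^2\eta\le c$, then Theorem~\ref{thm:path}(a) gives $\mathfrak G\gtrsim\nu_2^{2/3}$. Otherwise, $\nu_2\le\nu_1\le\tr\bS/n$ implies that $\min\{1,\nu_2^{2/3}\}\lesssim\min\{1,\tr\bS/n\}$, and the previous bound suffices.
\end{proof}

\end{document}
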